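# Long-Memory Momentum Makes Single-Pass Temporal Difference Learning with Deep Neural Networks Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and adaptive stepsizes are routinely added to temporal difference (TD) learning with neural networks. The known speedup for deep networks rests on a hypothesis about the run itself, namely fast decay of its semi-gradients. We show that a suitable momentum lowers the exponent of the sample complexity without this hypothesis, down to the limit that binds all estimators. The algorithm trains a wide, deep ReLU network along one Markov trajectory, evaluates one semi-gradient per transition, and keeps polylogarithmically many momentum buffers. Suppose the stationary distribution has dimension $D$, the value function has smoothness $s$, and the TD noise has variance $\sigma^2$. After $K$ transitions the mean squared error is
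$$\tilde{\mathcal O}\big(K^{-2s/D}+(\sigma^2/K)^{2s/(2s+D)}\big),$$
which is minimax optimal up to logarithms. Standard TD and the existing adaptive TD are polynomially slower when $s<1/2$ or $\sigma=0$. One-step bootstrapping suffices when the discount factor is below $\cos(\pi/(2D))$, and this threshold is sharp for momentum rules fixed in advance. A fixed number of bootstrapping steps covers every larger discount factor.

## 1 Introduction

TD learning estimates the value function of a policy from a stream of transitions, at the cost of one semi-gradient $\mathbf g^k$ per transition. Sun, Li and Wang [22] studied whether the optimizers of deep learning make it faster. For deep ReLU networks and Markovian samples, they analyzed
$$\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k,\quad v^k=v^{k-1}+\|\mathbf g^k\|^2,\quad \theta^{k+1}=\mathbf{Proj}_{\mathbf V}\big(\theta^k-\eta\mathbf m^k/\sqrt{v^k}\big),\tag{1}$$
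where $\mathbf V$ is a product of balls around the initial layers. Their rate is $\tilde{\mathcal O}(K^{-1+\alpha/2})$, provided that $v^k$ grows at most like $k^\alpha$. This leaves open whether momentum ever reduces the number of samples that TD needs, and how far such a reduction can go.

We answer both questions. In (1), the total weight given to an old semi-gradient saturates. We let it grow as a power of its age, using a finite-memory implementation of
$$\theta^{k+T}=\theta^{\rm init}-\frac\eta m\sum_{j=0}^k c_j\beta^j\mathbf g^{k-j},\qquad \sum_{j\ge0}c_jw^j=(1-w)^{-1-1/D}.\tag{2}$$
Here $m$ is the width, $T$ is a logarithmic delay, and $c_j\asymp j^{1/D}$.

The table gives the worst-case number of transitions needed for mean squared error $\epsilon$, with logarithms omitted. Its last column concerns the neural tangent kernel (NTK) ball, the infinite-width analogue of the function class in [22].

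| Method | Smoothness $s$, noise at most $\sigma$ | NTK ball, $\sigma=0$ |
|---|---|---|
| Scheme (1), with the stepsize of [22] | $\gtrsim\epsilon^{-(D+1-s)/s}$ | $\gtrsim\epsilon^{-1}$ |
| TD with bounded prescribed weights | $\gtrsim\epsilon^{-(D+1)/(2s)}$ | $\gtrsim\epsilon^{-1}$ |
| **Long-memory TD** | $\lesssim\epsilon^{-D/(2s)}(1+\sigma^2/\epsilon)$ | $\lesssim\epsilon^{-D/(D+1)}$ |
| Any estimator | $\gtrsim\epsilon^{-D/(2s)}(1+\sigma^2/\epsilon)$ | $\gtrsim\epsilon^{-D/(D+1)}$ |

The gain is largest for small $s$. This case matters in reinforcement learning, because smooth but unstable dynamics produce value functions with small Hölder exponents [24].

### 1.1 Related Works

**TD with function approximation.** Neural TD has rate $\tilde{\mathcal O}(K^{-1/2})$ [8, 25]. Rates of order $1/K$ are known with constants that depend on the smallest nonzero eigenvalue of the feature covariance [6, 15, 16]. That eigenvalue tends to zero as a continuous state space is discretized more finely. The accelerated method of [17] also depends on it. Single-pass kernel TD is analyzed in [4]. Minimax rates are known for kernel least-squares TD [11], which solves a linear system built from the whole sample.

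**Momentum in regression.** Single-pass SGD is known to be suboptimal for rough targets, and multiple passes can repair this [20]. Its noiseless rates are studied in [5]. Momentum improves power-law exponents [12], and together with preconditioning it attains optimal rates in linear regression [21].

The closest work is Yarotsky's corner gradient descent [26]. It treats noiseless least squares with independent mini-batches under a fourth-moment model. We take three ideas from it: power-law memory, limiting the power by the eigenvalue decay, and approximation by finitely many buffers. Sums of momenta also appear in [18].

The role of spectral angles is known for fractional dynamics [19], games [3] and linear systems [10].

### 1.2 Difference from Existing Works, and Technical Challenges

Three difficulties separate our problem from regression.

1. The mean TD operator is not normal, so the dynamics do not split into eigendirections.
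2. One sample can receive a weight of order $K^{1/D}$, up to logarithms. Its noise is Markovian and depends on the current error.
3. The network must stay close to its kernel limit despite these large weights.

We treat bootstrapping and sampling noise as two feedback loops, and show that each has gain below one. Conditioning at a fixed delay is a proof device in [22]. We build the delay into the algorithm.

### 1.3 Contributions

- We prove that single-pass neural TD with long-memory momentum is minimax optimal, up to logarithms. This holds for every Hölder exponent in $(0,1]$, for the NTK ball, and at every noise level (Theorems 1 and 2(a)).
- We prove that scheme (1) and TD with bounded weights are polynomially suboptimal (Theorem 2(b, c)).
- We determine the discount factor above which one-step TD with prescribed momentum cannot be minimax optimal (Theorem 3).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, as the argument requires. Positive constants $c,C$ may change from line to line. They depend only on $d,L,\gamma$ and the constants in Assumptions 1–3, and never on $K,M,m,\sigma$ or $W$. The notation $\tilde{\mathcal O}$ hides powers of $\log K$.

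### 2.1 Markov Decision Process

Fix a policy and identify each state-action pair with its unit feature vector. These vectors form a closed set $\mathcal Z\subset\mathbb S^{d-1}$, finite or infinite, with $d\ge3$. Given the past, the law of the reward and next pair $(r_t,z_{t+1})$ depends only on $z_t$. Let $P$ be the transition operator and $\mu$ its stationary distribution. For $0<\gamma<1$, the value function is
$$Q(z)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,z_0=z\Big].$$

**Assumption 1.** *We have $|r_t|\le1$ and $\sup_z\|P^t(z,\cdot)-\mu\|_{\rm TV}\le C_0\rho^t$, where $C_0\ge1$ and $0<\rho<1$.*

**Assumption 2.** *For some real $D>1$, every ball of radius $r\le1$ centered in $\mathcal Z$ has $\mu$-measure at least $c_0r^D$.*

Assumption 2 holds for densities bounded below on compact $D$-dimensional manifolds. It also holds for uniform grids on them, with $c_0$ independent of the number of states.

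The *noise level* is any $\sigma\in[0,2/(1-\gamma)]$ such that
$$\mathbb E_{z_0\sim\mu}\big(r_0+\gamma Q(z_1)-Q(z_0)\big)^2\le\sigma^2.$$

### 2.2 Neural Temporal Difference Learning

We use the network of [22], with $L\ge3$ weight matrices and width $m$:
$$f(\theta;z)=\sqrt m\,\mathbf W_L\,\mathrm{ReLU}(\mathbf W_{L-1}\cdots\mathrm{ReLU}(\mathbf W_1z)\cdots).$$
The entries of $\theta^{\rm init}$ are independent $\mathcal N(0,1/m)$. All algorithms below use the centered output $F(\theta;z)=f(\theta;z)-f(\theta^{\rm init};z)$.

The $h$-step return, TD error and semi-gradient are
$$y_k=\sum_{i<h}\gamma^ir_{k+i},\qquad\delta_k(u)=u(z_k)-y_k-\gamma^hu(z_{k+h}),\qquad \mathbf g^k=\delta_k\big(F(\theta^k;\cdot)\big)\nabla f(\theta^k;z_k).$$
Our main model is a single trajectory with an arbitrary start. In the *independent model*, each update instead uses a fresh stationary segment of $h$ transitions.

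Let $\nabla_l$ be the gradient in $\mathbf W_l$, and let $\kappa_l(z,z')$ be the limit of $m^{-1}\langle\nabla_lf(\theta^{\rm init};z),\nabla_lf(\theta^{\rm init};z')\rangle$. Each $\kappa_l$ is a positive semidefinite function of $\langle z,z'\rangle$. The NTK is $\kappa=\sum_l\kappa_l$, and $\kappa(z,z)=L2^{1-L}\le1$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and put $\psi(z)=\kappa(z,\cdot)$. Let $J:\mathcal H\to L^2(\mu)$ be the natural map, and put $\Sigma=J^*J$ and $\mathcal K=JJ^*$.

**Assumption 3.** *One of the following holds.*

- *Hölder case: $|Q(z)-Q(z')|\le R\|z-z'\|^s$ on $\mathcal Z$, with $0<s\le1$.*
- *NTK case: $Q$ is the restriction of an element of $\mathcal H$ of norm at most $R$. We then set $s=(D+1)/2$.*

### 2.3 Neural TD with Long-Memory Momentum

Put $p=1+1/D$. Let $h\ge1$ be the least integer with $\gamma^h<\cos(\pi/(2D))$. Given a budget $K$ and a tuning parameter $M\ge1$, set
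$$T=h+\Big\lceil\frac{\log(C_0K^5)}{\log(1/\rho)}\Big\rceil,\quad K_0=\frac K{T\log^2K},\quad\beta=1-\frac{10\log K}K,\quad\eta=\big((1-\beta)M\big)^p.\tag{3}$$
The number $K_0$ acts as an effective sample size, and $M$ as the number of fitted degrees of freedom.

Let $\nu$ be the Beta$(1/D,1-1/D)$ distribution. Choose $\mathcal O(\log^2K)$ nodes $t_i\in[0,1]$ and probabilities $\pi_i$ such that
$$\Big|\sum_i\pi_it_i^j-\int t^j\,d\nu(t)\Big|\le K^{-22}\qquad(0\le j\le K).\tag{4}$$
Lemma 4 constructs them. We index the trajectory from time $h-T$, so that the algorithm consumes exactly $K$ transitions.

> **Algorithm 1: Neural Long-Memory TD**
>
> **Initialization:** $\theta^0=\dots=\theta^{T-1}=\theta^{\rm init}$ and $\mathbf m_i^{-1}=0$.
>
> **For** $k=0,\dots,K-T$:
> 1. Compute $\mathbf g^k$.
> 2. Set $\mathbf m_i^k=\beta t_i\mathbf m_i^{k-1}+\mathbf g^k$ for every $i$.
> 3. Set $\theta^{k+T}=\theta^{\rm init}+\beta(\theta^{k+T-1}-\theta^{\rm init})-\frac\eta m\sum_i\pi_i\mathbf m_i^k$.
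>
> **Output:** $\widehat Q=F(\theta^K;\cdot)$, truncated to $[-\frac1{1-\gamma},\frac1{1-\gamma}]$.

The moments of $\nu$ are the Taylor coefficients of $(1-w)^{-1/D}$. Hence Algorithm 1 is (2) with $c_j$ replaced by $\tilde c_j=\sum_{l\le j}\sum_i\pi_it_i^l$. For $j<K$,
$$0\le\tilde c_j\le K,\qquad|\tilde c_j-c_j|\le K^{-21}.\tag{5}$$

### 2.4 Some Useful Properties

The first lemma collects known facts. By homogeneity, the choice between initial variances $1/m$ and $2/m$ affects only constants.

**Lemma 1.**

*(a) [7, Corollary 3; 14] On $\mathbb S^{d-1}$ with the uniform measure, $\kappa$ has an eigenvalue $\lambda_\ell>0$ on the harmonics of degree $\ell$. Along each parity, $\ell^d\lambda_\ell$ has a positive limit. Hence $\mathcal H=H^{d/2}(\mathbb S^{d-1})$ with equivalent norms.*

*(b) [2, Theorem 3.1 and its proof; 1, Theorem 5; 9, Lemma 4.1; see also 25] Fix unit vectors $z,z'$, let $m\ge C$, and put $\omega=m^{-2/5}$. With probability at least $1-1/m$, for all $l$ and all $\theta$ with $\|\theta-\theta^{\rm init}\|\le\omega$,*
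$$\begin{aligned}
|m^{-1}\langle\nabla_lf(\theta^{\rm init};z),\nabla_lf(\theta^{\rm init};z')\rangle-\kappa_l(z,z')|&\le m^{-1/5},\\
\|\nabla f(\theta;z)-\nabla f(\theta^{\rm init};z)\|&\le C\omega^{1/3}\sqrt{m\log m},\\
|F(\theta;z)-\langle\nabla f(\theta^{\rm init};z),\theta-\theta^{\rm init}\rangle|&\le C\omega^{4/3}\sqrt{m\log m}.
\end{aligned}$$

Call the initialization *regular* on a finite set $\Omega$ if (b) holds for all $z,z'\in\Omega$. Assume this. Let the points $\theta^i$ lie in the ball of (b), let $z_i\in\Omega$, and define $\theta$ by
$$\mathbf W_l=\mathbf W_l^{\rm init}+\frac1m\sum_i\alpha_{i,l}\nabla_lf(\theta^i;z_i),\qquad\text{where }\ \Lambda:=\sum_i\max_l|\alpha_{i,l}|\le\tfrac12m^{1/10}.$$
Since $\|\nabla f(\theta^i;z_i)\|\le2\sqrt m$, the point $\theta$ lies in the same ball. The three bounds then give
$$\Big|F(\theta;z)-\sum_{i,l}\alpha_{i,l}\kappa_l(z_i,z)\Big|\le(1+\Lambda)m^{-1/31}\qquad(z\in\Omega).\tag{6}$$

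The next lemma explains the choice of $p$.

**Lemma 2.** *For all $z\in\mathcal Z$ and $t>0$, we have $\|(\Sigma+t)^{-1/2}\psi(z)\|^2\le Ct^{-1/p}$.*

For $x\in\mathcal H$, the stationary mean of $\delta_0(x)\psi(z_0)$ is $Ax-b$, where
$$A=J^*(I-\gamma^hP^h)J,\qquad b=J^*(I-\gamma^hP^h)Q.$$
By stationarity, $P$ has norm at most one on $L^2(\mu)$. Thus $\langle Ax,x\rangle\ge0$.

**Lemma 3.** *Let $\tau=M^{-p}$ and $x^\tau=(A+\tau)^{-1}b$. Then $\|x^\tau-Q\|_\mu^2+\tau\|x^\tau\|^2\le CM^{-2s/D}$.*

## 3 Main Results

### 3.1 Roadmap

We first study (2) in $\mathcal H$, where its mean dynamics converge to $x^\tau$. Lemma 3 bounds the bias of this point.

- **Step 1.** A sample with unit TD error has a squared effect of at most $C\eta^{1/p}/j$ on the value estimate $j$ steps later (Lemma 5). The restriction on $\gamma^h$ is used here.
- **Step 2.** Summing over $j$ shows that sampling noise is fed back with gain $\mathcal O(M/K_0)$. The iteration is therefore stable until $M$ reaches the order of the effective sample size (Lemma 6).
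- **Step 3.** The same stability controls the difference between the network and its kernel limit (Section B).

### 3.2 Finite-Time Analysis of Neural Long-Memory TD

**Theorem 1.** *Let Assumptions 1–3 hold. If $K\ge C$, $1\le M\le cK_0$ and $m\ge K^{700}$, then in either sampling model Algorithm 1 satisfies*
$$\mathbb E\|\widehat Q-Q\|_\mu^2\le C\Big(M^{-2s/D}+\frac{\sigma^2M}{K_0}\Big).$$
*In particular, $M=\min\{cK_0,(K_0/\sigma^2)^{D/(2s+D)}\}$ gives*
$$\mathbb E\|\widehat Q-Q\|_\mu^2\le C\Big(K_0^{-2s/D}+(\sigma^2/K_0)^{2s/(2s+D)}\Big),\qquad K_0\ge\frac{cK}{\log^3K}.\tag{7}$$

The expectation is over the data and the initialization. We have not optimized the polynomial width.

In the noiseless NTK case, the rate is $\tilde{\mathcal O}(K^{-1-1/D})$. This is faster than the bound of [22] even as $\alpha\to0$.

The smoothness and the noise level need not be known.

**Proposition 1.** *Under the assumptions of Theorem 1, run Algorithm 1 on one trajectory for each $M\in\{1,2,4,\dots\}$ with $M\le cK_0$. Using $K$ further transitions, one can select an output that satisfies (7) with an additional term $C/K_0$. This term is absorbed whenever $2s\le D$.*

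### 3.3 Lower Bounds

Let $D$ be an integer with $2\le D\le d-1$. Let $\mathcal P(s,\sigma)$ consist of the problems on a great sphere $\mathcal Z=\mathbb S^D$ that have uniform $\mu$, satisfy Assumptions 1 and 3, and have noise level at most $\sigma$. Assumption 2 holds for all of them.

A *prescribed-weight TD method* uses $h=1$ and has the form
$$\theta^k=\theta^{\rm init}-\frac1m\sum_{i<k}w_{k,i}\mathbf g^i.$$
The real weights may depend on $K$, but not on the data or on $m$. Plain TD with stepsizes at most $W/m$ has $|w_{k,i}|\le W$. This remains true after adding iterate averaging, weight decay, or the momentum $\mathbf m^k$ of (1) with any $\beta$.

Write $\mathcal E_k=\liminf_{m\to\infty}\mathbb E\|F(\theta^k;\cdot)-Q\|_\mu^2$.

**Theorem 2.** *Let $K\ge2$ and $W\ge1$.*

*(a) In either sampling model, every estimator based on $K$ transitions has worst-case mean squared error over $\mathcal P(s,\sigma)$ at least*
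$$c\big(K^{-2s/D}+(\sigma^2/K)^{2s/(2s+D)}\big).$$

*(b) Consider (1) with $h=1$, $0<\eta\le Wm^{-1/2}$, any $\beta\in[0,1)$, any initial $v\ge0$ and any projection radius. In either sampling model, some problem in $\mathcal P(s,0)$ has*
$$\min_{k\le K}\mathcal E_k\ge c\big(W^2K\log(WK)\big)^{-s/(D+1-s)}.$$

*(c) In the independent model, every prescribed-weight method with $|w_{k,i}|\le W$ has $\mathcal E_K\ge c(WK)^{-2s/(D+1)}$ on some problem in $\mathcal P(s,0)$.*

The tuning in [22] is $W=1$. For fixed $W$, both (b) and (c) exceed the minimax rate polynomially when $\sigma=0$. They also do so at every noise level when $s<1/2$.

Part (c) further shows that prescribed weights must reach order $K^{1/D}$ to attain the noiseless optimum. So the growth of the weights in (2) is necessary.

**Theorem 3.** *Suppose $\gamma\rho>\cos(\pi/(2D))$, and consider the NTK case in the independent model. There is $p'<1+1/D$ with the following property. For every $K$, every prescribed-weight method, with weights of any size, has $\mathcal E_K\ge cK^{-p'}$ on some problem in $\mathcal P(s,0)$.*

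Since $\rho$ can be arbitrarily close to one, Theorems 1 and 3 locate the threshold for one-step TD at $\gamma=\cos(\pi/(2D))$. For example, one step suffices at $\gamma=0.99$ when $D\ge12$.

## 4 Conclusions

Power-law momentum lets single-pass neural TD match the best possible estimator up to logarithms, with polylogarithmic overhead per transition. The result concerns the kernel regime. It requires a very large polynomial width, and its constants depend on the ambient dimension and the discount factor. Three questions remain.

1. What is the smallest width at which (7) holds?
2. Can the delay, and with it the need for a mixing bound, be removed?
3. Does the same gain hold for control?

---

# Supplementary Materials

## A Other Technical Lemmas

Assume the hypotheses of Theorem 1. From (3),
$$T(1-\beta)\le T\eta^{1/p}=\frac{10M}{K_0\log K}.\tag{8}$$
Taking $c$ small in Theorem 1 makes this quantity as small as needed. In particular, $\eta\le1$ and $\beta^{-T}\le2$. We also have $K^{-2}\le\tau\le M^{-2s/D}$.

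The *kernel iteration* in $\mathcal H$ is
$$x^k=-\eta\sum_{j=0}^{k-T}c_j\beta^jg^{k-T-j},\qquad g^k=\delta_k(x^k)\psi(z_k),\tag{9}$$
where empty sums are zero. For fixed states, it is linear in the returns $(y_k)$. Let $x^{k,i}$ be its solution when $y_i$ is replaced by $1$ and all other returns by $0$.

**Lemma 4.** *There are $\mathcal O(\log^2K)$ nodes and probabilities satisfying (4).*

**Lemma 5.** *Let $\phi(\zeta)=(1-\beta\zeta)^p/\eta$ and $B(\zeta)=\phi(\zeta)I+\zeta^TA$. Then $B(\zeta)$ is invertible for $|\zeta|<1/\beta$. The coefficients of $B(\zeta)^{-1}=\sum_jG_j\zeta^j$ satisfy*
$$\|G_j\|\le C\eta\beta^j(j+1)^2,\qquad\sup_{z\in\mathcal Z}\|G_j\psi(z)\|_\mu^2\le C\eta^{1/p}\frac{\beta^{2j}}{j+1}.$$

**Lemma 6.** *The kernel iteration satisfies*
$$\mathbb E\|x^K-Q\|_\mu^2\le C\big(M^{-2s/D}+\sigma^2M/K_0\big).$$
*For all $k,i\le K$, we also have $\mathbb E\|x^k\|^2\le CK^{11}$ and $\mathbb E\|x^{k,i}\|^2\le CK^9$.*

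## B Proof of Theorem 1

Draw an independent test point $z\sim\mu$. Let $\Omega$ contain $z$ and all points at which the algorithm evaluates the network. This set has at most $2K+1$ points and is independent of the initialization.

By Lemma 1(b), Lemma 6 and Markov's inequality, the following holds with probability at least $1-CK^{-4}$: the initialization is regular on $\Omega$, and all $\|x^k\|$ and $\|x^{k,i}\|$ are at most $K^8$. We work on this event.

Let $\hat\delta_k=\delta_k(F(\theta^k;\cdot))$ be the TD errors of the network. Define
$$\hat x^k=-\eta\sum_{j=0}^{k-T}c_j\beta^j\hat\delta_{k-T-j}\psi(z_{k-T-j}),\qquad e_k=\delta_k(\hat x^k)-\hat\delta_k.$$
Then $\hat x^k$ solves (9) with returns $y_k+e_k$. By linearity,
$$\hat x^k=x^k+\sum_{i\le k-T}e_ix^{k,i}.\tag{10}$$

We show by induction that $\theta^k$ lies in the ball of Lemma 1(b) and that $|e_k|\le K^{-11}$ whenever $e_k$ is defined. Suppose this holds before time $k$. By (10), $\|\hat x^i-x^i\|\le K^{-2}$ for $i\le k$. Hence $|\hat\delta_i|\le CK^8$ for $i<k$.

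By (5), $\theta^k$ has the form required for (6), with $\Lambda\le CK^{10}$. So $\theta^k$ lies in the ball, and on $\Omega$,
$$|F(\theta^k;\cdot)-\hat x^k|\le CK^{10}m^{-1/31}+CK^9K^{-21}\le CK^{-12}.$$
For $K\ge C$ this gives $|e_k|\le K^{-11}$, which completes the induction.

It follows that $|F(\theta^K;z)-x^K(z)|\le2K^{-2}$. Truncation never increases the distance to $Q(z)$, and it bounds the error outside our event. Therefore
$$\mathbb E\|\widehat Q-Q\|_\mu^2\le2\,\mathbb E\|x^K-Q\|_\mu^2+CK^{-4}.$$
Lemma 6 gives the first claim. The stated choice of $M$ satisfies $\sigma^2M/K_0\le M^{-2s/D}$, which gives (7). ∎

## C Proofs of Proposition 1 and the Lower Bounds

### C.1 Proof of Proposition 1

Let $H=\lceil\log K/(1-\gamma)\rceil$. Cut the further transitions into $n\ge cK/\log K$ blocks of length $T+H$. In each block, skip $T$ transitions, then record the current state and its $H$-step return. Select the candidate with the least squared prediction error on these pairs.

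By Assumption 1, the joint law of the training data and the pairs is within total variation $nK^{-5}$ of the law under which the pairs are independent, stationary, and independent of the training data. The regression function of such a pair is uniformly within $C/K$ of $Q$.

For bounded responses and $N$ bounded candidates, hold-out selection has expected squared error at most twice that of the best candidate, plus $C(1+\log N)/n$ [13, Theorem 7.1]. Here $N=\mathcal O(\log K)$, so the additional term is at most $C/K_0$. Some value on the grid is within a factor two of the $M$ used in (7). ∎

### C.2 Proof of Theorem 2

**The instances.** For an integer $M\ge2$, choose $M$ disjoint caps of radius $r=cM^{-1/D}$ on $\mathbb S^D$. Place congruent smooth bumps $0\le\varphi_i\le1$ on them, with $\|\varphi_i\|_\mu^2\asymp1/M$ and with $j$-th derivatives $\mathcal O(r^{-j})$. For $\varsigma\in\{\pm1\}^M$, put
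$$Q=c_1+c_2r^s\sum_i\varsigma_i\varphi_i,\qquad r_t=Q(z_t)-\gamma Q(z_{t+1})+\tfrac14(1-\gamma)\sigma n_t.$$
The states are independent and uniform. The $n_t$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. By telescoping, $Q$ is the value function, and the noise level is at most $\sigma$.

Take $c_1$ small and $c_2=(1-\gamma)c_1/4$. Then $|r_t|\le1$, and $r_t\ge(1-\gamma)c_1/2$ when $\sigma=0$.

For $s\le1$, the derivative bounds give the Hölder condition. For $s=(D+1)/2$, they give $\|Q\|_{H^s(\mathbb S^D)}\le Cc_1$ by interpolation. By Lemma 1(a) on $\mathbb S^D$, this norm is equivalent to the least $\mathcal H$-norm of an extension. So all these instances belong to $\mathcal P(s,\sigma)$.

**Part (a).** Given the states, the rewards are independent. Flipping one sign affects $r_t$ only if $z_t$ or $z_{t+1}$ lies in the corresponding cap, which has probability at most $2/M$. The resulting shift is $\mathcal O(r^s)$. The square root of the noise density has a square-integrable derivative. Hence the squared Hellinger distance between the two data laws is at most
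$$C(K/M)\min\{1,r^{2s}/\sigma^2\}.$$

Take $M=\lceil C\min\{K,(K/\sigma^2)^{D/(2s+D)}\}\rceil$ with $C$ large. Neighboring laws are then within total variation $1/2$. By Assouad's lemma [23, Theorem 2.12], any estimate of $\varsigma$ has at least $M/4$ expected errors for some $\varsigma$. Estimate each sign by the nearer alternative on its cap. Each error then costs at least $cr^{2s}/M$ in squared norm, so the risk is at least $cM^{-2s/D}$.

**A high-frequency instance.** From now on let $\sigma=0$. Take the largest $\ell$ for which the harmonics of degree at most $\ell$ have total dimension at most $M/2$. Let $\Pi$ be the projection onto the higher degrees.

The bumps are orthogonal and have equal norms, so $\sum_i\|(I-\Pi)\varphi_i\|_\mu^2\le\frac M2\|\varphi_1\|_\mu^2$. Averaging over signs, and using Lemma 1(a), gives an instance with
$$\|\Pi Q\|_\mu^2\ge cM^{-2s/D},\qquad\lambda:=\|\mathcal K\Pi\|\le CM^{-p}.\tag{11}$$

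**Part (b).** Start (1) at $k=0$ with zero momentum. The projection multiplies each $\mathbf W_l-\mathbf W_l^{\rm init}$ by a number in $[0,1]$, and $v^k$ is nondecreasing. Hence the total weight of $\mathbf g^i$ in any layer of $\theta^k$ is at most $\eta/\sqrt{v^i}$ in absolute value.

Suppose $m$ is large and the initialization is regular on the sampled states. Within the ball of Lemma 1(b), $\|\nabla f\|^2\asymp m$ at these states. By induction, every $\theta^k$ has the form required for (6), with
$$|\alpha_{i,l}|\le CW\|\mathbf g^i\|/\sqrt{v^i}\le CW.$$
Thus all TD errors are $\mathcal O(WK)$. The lower bound on $r_0$ gives $\|\mathbf g^0\|^2\ge cm$. Consequently,
$$\sum_{i,l}\alpha_{i,l}^2\le CW^2\big(1+\log(v^{K-1}/v^0)\big)\le CW^2\log(WK).$$

Put $\tilde F=\sum_{i,l}\alpha_{i,l}\kappa_l(z_i,\cdot)$, and put $\tilde F=0$ if regularity fails. This function is bounded uniformly in $m$. By (6), $F(\theta^k;z)-\tilde F(z)\to0$ in probability at an independent test point. It therefore suffices to bound the risk of $\tilde F$ from below.

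Let $Y=\Pi Q/\|\Pi Q\|_\mu$, and let $\mathcal K_l$ be the integral operator of $\kappa_l$. These operators are nonnegative, are diagonal in spherical harmonics, and sum to $\mathcal K$. So $\|\mathcal K_lY\|_\mu\le\lambda$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\tilde F,Y\rangle_\mu^2\le CW^2\log(WK)\,\mathbb E\sum_{i,l}(\mathcal K_lY)(z_i)^2\le CW^2K\log(WK)\,M^{-2p}.$$

Choose $M$ so that $M^{2(D+1-s)/D}$ is a large constant multiple of $W^2K\log(WK)$. By (11), the last expression is then at most $\|\Pi Q\|_\mu^2/4$. Since $\langle Q,Y\rangle_\mu=\|\Pi Q\|_\mu$, the risk is at least $\|\Pi Q\|_\mu^2/4$. This proves (b).

**Part (c).** Fix the weights. By (6) and induction, the network output converges in probability, as $m\to\infty$, to the kernel iterate $x^k=-\sum_{i<k}w_{k,i}\delta_i(x^i)\psi(z_i)$.

In the independent model, taking expectations gives $\mathbb Ex^k-Q=-q_k(\mathcal K(I-\gamma P))Q$, where
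$$q_k(t)=1-t\sum_{i<k}w_{k,i}q_i(t).$$
Fatou's lemma and Jensen's inequality yield, for every problem,
$$\mathcal E_K\ge\big\|q_K\big(\mathcal K(I-\gamma P)\big)Q\big\|_\mu^2.\tag{12}$$

In the present instance, $P$ is the projection onto constants. For $0\le t\le1/(3WK)$, induction gives $|q_k(t)-1|\le1/2$. Choose $M^p$ to be a large constant multiple of $WK$, so that $\lambda\le1/(3WK)$. Then (11) and (12) give
$$\mathcal E_K\ge\tfrac14\|\Pi Q\|_\mu^2\ge c(WK)^{-2s/(D+1)}.\qquad∎$$

### C.3 Proof of Theorem 3

Choose $p'\in(1,p)$ so close to $p$ that $\vartheta=\pi(1-p'/2)$ satisfies $\sin\vartheta<\gamma\rho$. The polynomial $q_K$ in (12) has real coefficients, degree at most $K$, and $q_K(0)=1$. It does not depend on the problem.

We use a classical Bernstein–Walsh argument. Put $w_0=K/(K+1)$ and, for a small constant $c_3>0$,
$$\zeta(w)=c_3\Big[\frac{(1-w_0)^{p'}}{w_0}-\frac{(1-w)^{p'}}w\Big].$$
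The function $w^Kq_K(\zeta(w))$ is analytic in the unit disc and continuous on its closure. At $w_0$ it equals $w_0^K\ge1/e$. By the maximum principle, $|q_K(\zeta)|\ge1/e$ at some $\zeta=\zeta(w)$ with $|w|=1$.

For $w=e^{\pm i t}$ with $0<t\le\pi$, the argument of $-(1-w)^{p'}/w$ has absolute value $\vartheta(1-t/\pi)$. Therefore
$$|\arg\zeta|\le\vartheta,\qquad c_3(K+1)^{-p'}\le|\zeta|\le5c_3.$$

The number $\lambda^*=|\zeta|^2/\mathrm{Re}\,\zeta$ satisfies $|1-\zeta/\lambda^*|\le\sin\vartheta$. By Lemma 1(a) on $\mathbb S^D$, we have $\lambda_\ell\to0$ and $\lambda_{\ell+2}/\lambda_\ell\to1$. For small $c_3$, some $\lambda_\ell$ with $\ell\ge1$ is therefore close enough to $\lambda^*$ in ratio that
$$\lambda_\ell\ge|\zeta|/2,\qquad\zeta=\lambda_\ell(1-\gamma\rho'e^{ia})\quad\text{with }0\le\rho'\le\rho,\ a\in\mathbb R.$$

Define a chain as follows. With probability $\rho'$, rotate the first two coordinates by the angle $a/\ell$. Otherwise, resample uniformly. Assumption 1 holds.

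Let $Y$ be the harmonic $(z^{(1)}+iz^{(2)})^\ell$, scaled so that $\|Y\|_\mu=1$. Then $\mathcal K(I-\gamma P)Y=\zeta Y$. Take $Q=c\sqrt{\lambda_\ell}\,\mathrm{Re}\,Y$ and $r_t=Q(z_t)-\gamma Q(z_{t+1})$. The NTK norm of $Q$, and hence its supremum, is at most $c$. So the problem lies in $\mathcal P(s,0)$.

Since $\int Y^2d\mu=0$, inequality (12) gives $\mathcal E_K\ge c\lambda_\ell|q_K(\zeta)|^2\ge cK^{-p'}$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 2

The space $H^{d/2}(\mathbb S^{d-1})$ embeds in $C^{1/2}$. Thus $x(z)^2\le2x(z')^2+Cr\|x\|^2$ for $x\in\mathcal H$ and $\|z-z'\|\le r\le1$. Average over $z'$ with respect to $\mu$ and use Assumption 2:
$$\langle x,\psi(z)\rangle^2\le Cr^{-D}\langle x,(\Sigma+r^{D+1})x\rangle.$$
Taking $r^{D+1}=t$ proves the claim for $t\le1$. For $t>1$, use $\|\psi(z)\|\le1$ and $t^{-1}\le t^{-1/p}$. ∎

### D.2 Proof of Lemma 3

We first find $\bar x\in\mathcal H$ with
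$$\|\bar x-Q\|_\mu^2+\tau\|\bar x\|^2\le CM^{-2s/D}.\tag{13}$$
In the NTK case, take the given extension of $Q$.

In the Hölder case, extend $Q$ to a bounded $s$-Hölder function on $\mathbb R^d$. Let $Q_j$ be its mollification at scale $2^{-j}$. Let $\varphi_j$ be a smooth cutoff that equals one on $\mathcal Z$, is supported within distance $2^{1-j}$ of $\mathcal Z$, and has $i$-th derivatives $\mathcal O(2^{ji})$. Then $u_j=\varphi_j(Q_j-Q_{j-1})$ has $i$-th derivatives $\mathcal O(2^{j(i-s)})$.

By Assumption 2, $\mathcal Z$ is covered by $C2^{jD}$ balls of radius $2^{-j}$. So the support of $u_j$ has spherical volume at most $C2^{j(D-d+1)}$. Interpolation between $L^2$ and $H^d$ gives
$$\|u_j\|\le C2^{j((D+1)/2-s)}.$$
The exponent is positive. Choose $n\ge0$ with $2^n\asymp M^{1/D}$, and set $\bar x=Q_0+\sum_{j=1}^nu_j$. Then $\|\bar x\|^2\le CM^{p-2s/D}$. On $\mathcal Z$ we have $\bar x=Q_n$, so $|\bar x-Q|\le CM^{-s/D}$ there. This proves (13).

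Now put $u=Jx^\tau-Q$. Take the inner product of $J^*(I-\gamma^hP^h)u+\tau x^\tau=0$ with $x^\tau-\bar x$. This gives
$$(1-\gamma^h)\|u\|_\mu^2+\tau\|x^\tau\|^2\le2\|u\|_\mu\|\bar x-Q\|_\mu+\tau\|x^\tau\|\|\bar x\|.$$
Young's inequality and (13) finish the proof. ∎

### D.3 Proof of Lemma 4

Split $[0,1]$ at the points $1-2^{-i}$, for $1\le i\le\lceil\log_2K\rceil$. On each interval, use the $n$-point Gauss rule for the restriction of $\nu$. It has positive weights and is exact up to degree $2n-1$.

Consider the complex disc concentric with an interval, with radius three times its half-length. On this disc, $|t^j|\le(1+1/K)^K\le e$ for $j\le K$. So the Taylor polynomial of degree $2n-1$ approximates $t^j$ on the interval within $C9^{-n}$. The total quadrature error is at most $C9^{-n}$, and $n=\mathcal O(\log K)$ suffices. ∎

### D.4 Proof of Lemma 5

Complexify all spaces and put $w=\beta\zeta$, so that $|w|<1$. Fix $a\in(0,1)$ such that
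$$\gamma_1:=\cos\big(\pi/(2D)+a\big)>\gamma^h.$$

**A scalar bound.** We claim that, for $0\le\lambda\le1$,
$$|\phi+\zeta^T\lambda|\ge\gamma_1|\zeta|^T\lambda,\qquad|\phi+\zeta^T\lambda|\ge c(|\phi|+\lambda).\tag{14}$$
Write $\eta(\phi+\zeta^T\lambda)=(1-w)^p+vw^T$, where $v=\eta\lambda\beta^{-T}\in[\eta\lambda,2\eta]$.

If $|1-w|^p\ge2v$, the modulus of this sum is at least $\max\{v,|1-w|^p/2\}$. Both claims follow.

Otherwise, (8) gives $|1-w|\le(4\eta)^{1/p}\le a/(2T)$. Then $|w|^T\ge1/2$ and $|\arg w^T|\le a$. Also $|\arg(1-w)^p|\le p\pi/2$. The angle between the two summands is therefore at most $\pi/2+\pi/(2D)+a<\pi$. Their sum has modulus at least $\gamma_1$ times the larger of their moduli. This proves (14).

**Bootstrapping.** Let $U=(\phi+\zeta^T\Sigma)^{-1}$ and $S=\Sigma+|\phi|$. The spectral theorem and (14) give
$$\|\zeta^TJUJ^*\|\le1/\gamma_1,\qquad\|S^{1/2}US^{1/2}\|\le C.$$
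We have $B=U^{-1}-\gamma^h\zeta^TJ^*P^hJ$. Since $\gamma^h/\gamma_1<1$, the Woodbury identity shows that $B$ is invertible, with
$$B^{-1}=U+\gamma^h\zeta^TUJ^*P^h\big(I-\gamma^h\zeta^TJUJ^*P^h\big)^{-1}JU.$$
Using $\|JS^{-1/2}\|\le1$ and $|\zeta|^T\le2$, we obtain
$$\|S^{1/2}B^{-1}S^{1/2}\|\le C.\tag{15}$$

**The derivative.** Since $\|\Sigma\|\le1$,
$$\|JS^{-1/2}\|^2\le\frac1{1+|\phi|}\le|\phi|^{-1/p}=\frac{\eta^{1/p}}{|1-w|}.$$
We have $B'=\phi'+T\zeta^{T-1}A$ and $|\phi'/\phi|\le2/|1-w|$. Together with (8), this gives $\|S^{-1/2}B'S^{-1/2}\|\le C/|1-w|$.

Now use $(\zeta B^{-1})'=B^{-1}-\zeta B^{-1}B'B^{-1}$, inequality (15), and Lemma 2 with $t=|\phi|$:
$$\|(\zeta B^{-1})'\psi(z)\|_\mu\le\frac C{|1-w|}\|S^{-1/2}\psi(z)\|\le\frac{C\eta^{1/(2p)}}{|1-w|^{3/2}}.\tag{16}$$

**The coefficients.** Apply Cauchy's formula on the circle $|w|=1-1/(j+2)$. On this circle $|\zeta|^{-j}\le e\beta^j$.

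By (15), $\|B^{-1}\|\le C/|\phi|\le C\eta(j+2)^2$ there. This proves the first bound.

The $j$-th coefficient of $(\zeta B^{-1})'$ is $(j+1)G_j$, and the mean of $|1-w|^{-3/2}$ on the circle is at most $C\sqrt{j+1}$. So (16) gives
$$(j+1)\|G_j\psi(z)\|_\mu\le C\beta^j\eta^{1/(2p)}\sqrt{j+1},$$
which is the second bound. ∎

### D.5 Proof of Lemma 6

Define the Hilbert norm $\|x\|_*^2=\|x\|_\mu^2+K^{-5}\|x\|^2$. By Lemma 5, for $j<K$,
$$a_j^2:=\sup_z\|G_j\psi(z)\|_*^2\le C\eta^{1/p}\frac{\beta^{2j}}{j+1}.\tag{17}$$
Put $E_k=\mathbb E\|x^k-x^\tau\|_*^2$, $V=\sigma^2+M^{-2s/D}$ and $\xi^i=g^i-(Ax^i-b)$.

**Decomposition.** As an identity of formal power series, (9) reads $B(\zeta)x(\zeta)=\zeta^T\big(b/(1-\zeta)-\xi(\zeta)\big)$. Also $\sum_jG_j=B(1)^{-1}=(A+\tau)^{-1}$. Hence
$$x^k-x^\tau=-\sum_{j>k-T}G_jb-\sum_{j=0}^{k-T}G_j\xi^{k-T-j},\tag{18}$$
where $G_j=0$ for $j<0$. By Lemma 5, the first sum has norm at most $CK^3\beta^{k/2}$.

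**Noise.** Let $\chi^i$ be the $\sigma$-algebra generated by the data up to $z_{i+h}$. In the independent model, let it be generated by the segments up to index $i$. Then $g^i$ is $\chi^i$-measurable and $x^i$ is $\chi^{i-T}$-measurable. Given $\chi^{i-T}$, the law of the $i$-th segment is within total variation $K^{-5}$ of the stationary law.

For fixed $x$, the stationary second moment of $\delta_i(x)$ is at most $2h^2\sigma^2+8\|x-Q\|_\mu^2$. We always have $|\delta_i(x)|\le h+2\|x\|$. By Lemma 3 and $K^{-5}\le\tau$,
$$\mathbb E\,\delta_i(x^i)^2\le C\,\mathbb E\big[\sigma^2+\|x^i-Q\|_\mu^2+K^{-5}(1+\|x^i\|^2)\big]\le C(V+E_i).\tag{19}$$

Split $\xi^i=\xi_1^i+\xi_2^i$, with $\xi_1^i=g^i-\mathbb E[g^i\mid\chi^{i-T}]$. Along each residue class modulo $T$, the terms $\xi_1^i$ are martingale differences. Orthogonality within classes, the Cauchy–Schwarz inequality across classes, and (19) give
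$$\mathbb E\Big\|\sum_jG_j\xi_1^{k-T-j}\Big\|_*^2\le CT\sum_ja_j^2(V+E_{k-T-j}).$$
The total variation bound gives $\|G_j\xi_2^i\|_*\le CK^{-5}a_j(1+\|x^i\|)$. There are at most $K$ such terms. By the Cauchy–Schwarz inequality and the last inequality in (19), their sum obeys the same estimate.

**Closing the recursion.** Combining these bounds with (17) and (18), we obtain
$$E_k\le C_1K^6\beta^k+\sum_{j=0}^{k-T}b_j\beta^{2j}(V+E_{k-T-j}),\qquad b_j=\frac{CT\eta^{1/p}}{j+1}.$$
By (8), $\Gamma:=\sum_{j<K}b_j\le CM/K_0\le1/4$ when $c$ is small. Since $\beta^{-T}\le2$, induction on $k$ yields
$$E_k\le2C_1K^6\beta^k+2\Gamma V.$$
At $k=K$ we have $\beta^K\le K^{-10}$, and Lemma 3 gives the first claim. For every $k\le K$,
$$\mathbb E\|x^k\|^2\le2K^5E_k+2\|x^\tau\|^2\le CK^{11}.$$

**Unit returns.** For $x^{k,i}$, the vector $b$ is replaced by $J^*\mathbf 1$ at time $i$ and by zero at all other times. Thus $x^{k,i}$ equals $G_{k-T-i}J^*\mathbf 1$ minus the corresponding noise sum. The first term has norm at most $CK^2$.

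The noise estimates hold with $V$ replaced by $1$ and $x^\tau$ by $0$. So, for small $c$, the quantity $E_k'=\mathbb E\|x^{k,i}\|_*^2$ satisfies
$$E_k'\le CK^4+\tfrac14\Big(1+\max_{j<k}E_j'\Big).$$
Hence $E_k'\le CK^4$, and $\mathbb E\|x^{k,i}\|^2\le CK^9$. ∎
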